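\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2cm]{geometry}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Identifying the division rule of a cell population from size distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A `sizer' and an `adder' model can fit the same sample of cell sizes. We study when size data can separate them. First, consider the sizer with growth rate $rx^\gamma$, $0\le\gamma\le2$, and division rate $Rx^\eta$. If $\eta>\gamma$, its stationary density is not that of any adder with the same growth exponent, whatever the division rate of the adder. Here each division kernel is either equal mitosis or has at least polynomial mass near $0$. At $\eta=\gamma$ the sizer is itself an adder. For a given kernel and under a moment bound, we deduce a test of the nonparametric adder hypothesis that is consistent against these sizers. Second, let the division rule be any continuous, positive and polynomially bounded function of the birth size and the current size, and let the growth rate be continuous and at most linear. We prove that the growth rate, the kernel and the rule are all determined by the stationary size density and by the size distributions, over time, of two subcultures selected with weights $x$ and $x^2$. The first subculture alone does not suffice in general. If the growth rate and the kernel are known, one smooth strictly monotone weight of polynomial growth determines the rule.
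\end{abstract}

\noindent AMS2020: 35R30, 62G10, 92D25.

\section{Introduction}

Whether a cell divides according to the size it has reached or to the size it has gained since birth is a central question in microbiology, see \citet{Taheri}. Both possibilities are covered by the following model. A cell of size $x$, born with size $y$, grows at speed $g(x)$ and divides at rate $g(x)\rho(y,x)$. Its daughters have sizes $\theta x$ and $(1-\theta)x$, where $\theta$ has a symmetric law $\kappa$ on $(0,1)$. The population density solves, for $0<y<x$,
\begin{equation}\label{pde}
\begin{aligned}
&\partial_t\mathbf n(t,y,x)+\partial_x\big(g(x)\mathbf n(t,y,x)\big)+g(x)\rho(y,x)\mathbf n(t,y,x)=0,\\
&g(y)\mathbf n(t,y,y)=\K H(t,y),\qquad H(t,x)=\int_0^x g(x)\rho(y,x)\mathbf n(t,y,x)\,dy,
\end{aligned}
\end{equation}
where $\K u(y)=2\int u(y/\theta)\theta^{-1}\kappa(d\theta)$. We call $\rho$ the \emph{division rule}. The size-structured model, or sizer, is $\rho=B(x)/g(x)$. The adder is $\rho=B(x-y)$. In wild populations cells cannot be followed individually, and we assume that only their current sizes are observed.

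\citet{Hoang25} test the hypothesis $\kappa=\delta_{1/2}$ from a stationary sample, with $g$ and $B$ known. They also set the aim of comparing the two rules, and their case study shows the difficulty. One size density of \textit{E.~coli} is well fitted by a sizer with $g=0.05\,x^{1.325}$ and $B=x^9$, and also by an adder with $g=5x^9$ and $B=a^{3.775}$. Other works suggest that the comparison cannot be made. For exponential growth, the stationary density depends on the rule only through the law of the division size \citep{Ocal}. \citet{Vikas} find, with Gaussian variability, that the population distributions of the two models are practically indistinguishable. The survey of \citet[Section 1.3]{DH} regards the choice of a model as a prerequisite for using population data.

The goal of the present work is to determine what sizes reveal about the rule. We obtain two main results.

Theorem \ref{thm:stat} concerns a single stationary distribution. A sizer with $g=rx^\gamma$ and $B=Rx^\eta$, where $0\le\gamma\le2$ and $\eta>\gamma$, never has the size density of an adder with the same growth exponent. This holds although the division rate of the adder is a free function. The two kernels may differ, within a class that contains the null hypothesis and the four alternatives of \citet{Hoang25}. When $\gamma=1$, the growth exponent of the adder is free as well. Since $\eta>\gamma$ means that $B/g$ increases, it is precisely the control of size that an adder cannot reproduce.

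A stationary density cannot identify a general rule, because some sizer always fits it. Theorem \ref{thm:id} removes this obstacle without following any cell. Select cells from the stationary population according to their size, let them grow, and record size distributions. For continuous positive coefficients, with $g$ at most linear and $\rho$ polynomially bounded, the two selections with weights $x$ and $x^2$ determine the whole triple $(g,\kappa,\rho)$. In particular they decide whether division is equal and whether the rule is a sizer, an adder or neither, with no coefficient known in advance.

The inverse problems studied so far in this area fix the type of rule. For the sizer, $B$ is recovered from the stationary density with $g$ and $\kappa$ known \citep{PZ,BDE}, and $\kappa$ is recovered when the rates are known and constant \citep{Hoang22}. For pure fragmentation, \citet{DET} recover a power-law rate together with the kernel. As they do, we use Mellin transforms and their behaviour at infinity. \citet{DOR} recover the rate of an adder by a deconvolution. Their convolution identity is our starting point, and we ask whether it has a nonnegative solution at all. Zeros of Laplace transforms are a classical obstruction to such factorizations \citep{LO}. The work here consists in locating them. Selection by size is a classical way of perturbing a culture \citep{MV}.

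Section \ref{sec:models} presents the stationary equations. Section \ref{sec:stat} compares the stationary densities of the two models, and Section \ref{sec:id} proves injectivity for subcultures. Tests are given in Section \ref{sec:tests}. A saddle-point estimate is proved in the appendix. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Populations of dividing cells}\label{sec:models}

\subsection{Stationary densities}

The growth rate $g$ is continuous and positive on $(0,\infty)$, and $T$ is a primitive of $1/g$. A cell born with size $y$ reaches size $x$ with probability $S(y,x)=\exp(-\int_y^x\rho(y,u)du)$. We assume that $S>0$ and $S(y,\infty)=0$.

A probability density $N$ on $(0,\infty)$ is a \emph{stationary density} if there are $\lambda>0$ and a division flux $H\ge0$ such that, with $J=gN$ and $b=\K H$,
\begin{equation}\label{eq}
J(x)=\int_0^x b(y)e^{-\lambda(T(x)-T(y))}S(y,x)\,dy,\qquad
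H(x)=\int_0^x b(y)e^{-\lambda(T(x)-T(y))}\rho(y,x)S(y,x)\,dy.
\end{equation}
We also require $N$, $J$ and $H$ to have finite moments of all orders $s\ge0$. Let $g(x)\mathbf N(y,x)$ be the first integrand in \eqref{eq}. Then $e^{\lambda t}\mathbf N$ solves \eqref{pde}, and $N$ is the size marginal of $\mathbf N$. For existence results, see \citet{DG} and \citet{GM}. Our statements apply to every stationary density, so uniqueness is not needed.

Differentiating \eqref{eq} gives the balance law of \citet{CR},
\begin{equation}\label{balance}
J'+\lambda N=\K H-H,\qquad J(0+)=J(\infty)=0.
\end{equation}
In particular $\int H=\lambda$. Write $u^*(s)=\int x^su(x)dx$ and $\varphi(s)=1-2\int\theta^s\kappa(d\theta)$. On $[1,\infty)$, the function $\varphi$ increases from $0$ to $1$. By \eqref{balance},
\begin{equation}\label{mellin}
\lambda N^*(s)=sJ^*(s-1)-\varphi(s)H^*(s),\qquad \Re s\ge1.
\end{equation}

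\begin{lemma}\label{lem:flux}
The operator $\K-I$ is injective on signed measures on $(0,\infty)$ with a finite absolute second moment. Hence $(g,\kappa,N)$ determines $\lambda$, $H$ and $b$, whatever the rule.
\end{lemma}
\begin{proof}
We have $\int x^2\,d|\K u|\le(1-\varphi(2))\int x^2\,d|u|$ and $\varphi(2)>0$, which gives injectivity. Equation \eqref{mellin} at $s=1$ gives $\lambda$, and then \eqref{balance} gives $H$.
\end{proof}

\subsection{The sizer and the adder}

By \eqref{balance}, every stationary density solves the stationary sizer equation with $B=H/N$. The adder is more constrained. Set $\beta=e^{\lambda T}b$ and $\mu=e^{\lambda T}H$. For an adder, \eqref{eq} gives
\begin{equation}\label{conv}
\mu=\beta\star f,
\end{equation}
where $f(a)=B(a)\exp(-\int_0^aB)$ is the law of the added size and $\star$ is additive convolution. By Lemma \ref{lem:flux}, $\beta$ and $\mu$ are determined by $(g,\kappa,N)$. Multiplying $g$ by a constant only changes the unit of time and does not affect \eqref{conv}.

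\section{Comparison of the stationary densities}\label{sec:stat}

We say that $\kappa$ is \emph{spread} if $\kappa((0,\eps])\ge c\,\eps^\ell$ for some $c,\ell>0$ and all $\eps\in(0,1)$. The uniform, Beta and truncated Gaussian kernels are spread. Let $\mathcal C$ consist of $\delta_{1/2}$ and all spread kernels.

\begin{theorem}\label{thm:stat}
Let $0\le\gamma\le2$ and $\eta>\gamma$. Let $N$ be a stationary density of the sizer with $g(x)=rx^\gamma$, $B(x)=Rx^\eta$ and $\kappa\in\mathcal C$. Then $N$ is not a stationary density of an adder with growth rate $\tilde rx^\gamma$ and kernel $\tilde\kappa\in\mathcal C$, whatever $\tilde r$ and the division rate. If $\gamma=1$, the same holds for adders with any growth rate $\tilde rx^{\tilde\gamma}$, $\tilde\gamma\ge0$.
\end{theorem}

Suppose that such an adder exists, and mark its quantities with a tilde. Let $p=\eta+1-\gamma>1$, and choose the unit of size so that $B/g=px^{p-1}$. Then \eqref{mellin} gives $p\varphi(s)J^*(s+p-1)\le sJ^*(s-1)$. Taking $s=2+kp$, $k\ge0$, and using $\varphi(s)\to1$, we obtain
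\begin{equation}\label{tail}
\int_0^\infty e^{cx^p}xJ(x)\,dx<\infty\qquad\text{for every }c<1.
\end{equation}

\subsection{Spread kernels}\label{sec:spread}

Suppose first that $\tilde\kappa$ is spread, and let $G(x)=\int_x^\infty\tilde H$. By \eqref{mellin} and \eqref{tail}, for $s\ge2$,
\[
\tilde H^*(s)\le Cs\,N^*(s+\tilde\gamma-1)\le(Cs)^{s/p}.
\]
So $G(x)\le e^{-cx^p}$ for large $x$. For a lower bound we argue as \citet{GG} do for perpetuities. Choose $0<a_1<a_2$ with $f([a_1,a_2])>0$. By symmetry of $\tilde\kappa$, a mother of size at least $x\ge a_1$ has a daughter of size at least $x-a_1/2$ with probability at least $cx^{-\ell}$. With probability $f([a_1,a_2])$, this daughter adds a size in $[a_1,a_2]$, which takes a time at most $a_2/\tilde g(a_1/2)$. Thus \eqref{conv} gives $G(x+a_1/2)\ge cx^{-\ell}G(x)$. As $G(a_1)>0$, we get $G(x)\ge e^{-Cx\log x}$ for large $x$. This contradicts $p>1$.

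Suppose next that $\tilde\kappa=\delta_{1/2}$ and that $\kappa$ is spread. Let $F(x)=\int_0^xN$ and $G_0(x)=\int_0^x\tilde H$. For the adder, \eqref{eq} and \eqref{balance} give
\[
G_0(x)\le2f([0,x])\,G_0(2x),\qquad\tilde\lambda F(x)\le2G_0(2x).
\]
Since $f([0,x])\to0$ as $x\to0$, it follows that $F(x)=O(x^k)$ for every $k$. For the sizer, $\int_0^ub\ge cu^\ell$ for small $u$, and $\int_0^ub=\int_0^uBN+\lambda F(u)+g(u)N(u)$. Integrating over $u\in(0,x)$ gives $F(x)\ge cx^{\ell+1}$, a contradiction.

There remains the main case, $\kappa=\tilde\kappa=\delta_{1/2}$. We first take $\tilde\gamma=\gamma$, so that \eqref{conv} holds for the functions $\beta$ and $\mu$ of the sizer.

\subsection{The stationary solution under equal mitosis}

Put $v=x^p$, $Q=2^p$ and $\nu=(1-\gamma)/p\in(-1,1)$. Define
\[
j(v)=e^{\lambda T(x)}J(x),\qquad m(v)=e^{-\lambda(T(2x)-T(x))}=\exp(-c_0v^\nu),\quad c_0>0.
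\]
For $\gamma=1$ we have $\lambda=r$ and $m=1/2$. In these variables,
\begin{equation}\label{ode}
\mu(x)dx=j(v)dv,\qquad\beta(x)dx=2Q\,m(v)j(Qv)dv,\qquad j'(v)+j(v)=2Q\,m(v)j(Qv).
\end{equation}
So $e^vj(v)$ is nondecreasing. Its limit is finite, by \eqref{tail} and because $T(x)=o(v)$. We multiply $j$, $\beta$ and $\mu$ by a constant to make this limit $1$. Then $0\le j(v)\le e^{-v}$ and
\[
j(v)=e^{-v}-2Q\int_0^\infty e^tm(v+t)\,j(Q(v+t))\,dt.
\]
Iterating gives a series of the type found by \citet{HW}:
\begin{equation}\label{series}
j(v)=\sum_{k\ge0}e^{-Q^kv}h_k(v),\quad h_0=1,\quad
h_k(v)=-2Q\int_0^\infty e^{-(Q^k-1)t}m(v+t)h_{k-1}(Q(v+t))\,dt.
\end{equation}
Indeed, the remainder after $k$ terms is bounded by $a_ke^{-Q^kv}$, where $a_k=\prod_{i=1}^k2Q/(Q^i-1)$ decreases faster than any geometric sequence.

Choose $\vartheta\in(\pi/2,\pi)$ with $|\nu|\vartheta<\pi/2$, and let $\Sigma=\{v\ne0:|\arg v|<\vartheta\}$. On $\Sigma$ we have $|m|\le1$. At infinity $m$ tends to $m_\infty=0$, $1/2$ or $1$, according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. By induction, $h_k$ is holomorphic on $\Sigma$, is bounded by $a_k$, and tends to $(-m_\infty)^ka_k$ at infinity.

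The transforms $\hat\mu(z)=\int e^{zx}\mu(x)dx$ and $\hat\beta(z)=\int e^{zx}\beta(x)dx$ are entire. Since $f\ge0$, equation \eqref{conv} shows that $\hat f$ is finite on the real line. Hence $\hat f$ is entire and $\hat\mu=\hat\beta\hat f$. Therefore
\begin{equation}\label{zeros}
\text{every zero of }\hat\beta\text{ is a zero of }\hat\mu.
\end{equation}
We shall contradict \eqref{zeros}. Let $I[h](z)=\int_0^\infty\exp(zv^{1/p}-v)h(v)dv$. By \eqref{ode} and \eqref{series},
\begin{equation}\label{transforms}
\begin{aligned}
\hat\mu(z)&=\sum_{k\ge0}Q^{-k}I\big[h_k(Q^{-k}\cdot)\big](2^{-k}z),\\
\hat\beta(z)&=2\sum_{k\ge0}Q^{-k}I\big[m(Q^{-k-1}\cdot)\,h_k(Q^{-k}\cdot)\big](2^{-k-1}z).
\end{aligned}
\end{equation}
We write $z=p\zeta^{(p-1)/p}$, with principal powers. Halving $z$ multiplies $\zeta$ by $\omega=2^{-p/(p-1)}$. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:saddle}
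Let $L>0$ and let $h$ be holomorphic and bounded on $\Sigma$. For $\Re\zeta\ge-L$,
\[
|I[h](z)|\le C\|h\|_\infty(1+|\zeta|)^{1/2}e^{(p-1)\Re\zeta},
\]
where $C$ depends only on $L$, $p$ and $\vartheta$. If $h$ has a limit $h(\infty)$ in $\Sigma$, then, uniformly as $|\zeta|\to\infty$ with $\Re\zeta\ge-L$,
\[
I[h](z)=c_p\,\zeta^{1/2}e^{(p-1)\zeta}\big(h(\infty)+o(1)\big),\qquad c_p=\sqrt{2\pi p/(p-1)}.
\]
\end{lemma}

\subsection{Equal mitosis with $1\le\gamma\le2$}

Here $m_\infty>0$. Consider the entire function
\[
P(\zeta)=\sum_{k\ge0}(-1)^kC_k\,e^{(p-1)\omega^k\zeta},\qquad C_k=(m_\infty\omega^{1/2}/Q)^ka_k.
\]

\emph{Step 1: real zeros of $P$.} Fix $x>0$. For an integer $l$, let $t_k$ be the modulus of the $k$th term of $P(-\omega^{-l}x)$. Since $C_{k+1}/C_k\asymp Q^{-k}$, we have, uniformly in $k$ and $l$,
\[
t_{k+1}/t_k\asymp Q^{\Lambda(l-k)-l},\qquad\Lambda(i)=i+\frac{(p-1)(1-\omega)x}{\log Q}\,\omega^{-i}.
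\]
The function $\Lambda$ increases on $\mathbb Z$, and $\Lambda(i+1)-\Lambda(i)\to\infty$ as $i\to\infty$. Take $i$ large, and take $l$ within distance $2$ of the midpoint of $[\Lambda(i),\Lambda(i+1)]$. Then $t_{k+1}/t_k\ge4$ for $k<l-i$, and $t_{k+1}/t_k\le1/4$ for $k\ge l-i$. The term of index $l-i$ thus exceeds the sum of all the others. So $P(-\omega^{-l}x)$ is nonzero and has sign $(-1)^{l-i}$.

Two consecutive values of $l$ give opposite signs, so $P$ has a negative zero $-x_0$. Applying the same estimate to $x=x_0$ gives $P(-\omega^{-l}x_0)\ne0$ for some $l\ge1$.

\emph{Step 2: passage to the limit.} By \eqref{transforms}, Lemma \ref{lem:saddle} and dominated convergence,
\[
\frac{\hat\mu(z)}{c_p\zeta^{1/2}}=P(\zeta)+o(1),\qquad
\frac{\hat\beta(z)}{c_p\zeta^{1/2}}=2m_\infty\omega^{1/2}P(\omega\zeta)+o(1),
\]
uniformly as $\Im\zeta\to\infty$ in any vertical strip. Dirichlet's approximation theorem provides $\tau_n\to\infty$ such that $\exp(\mathrm i(p-1)\omega^k\tau_n)\to1$ for every $k$. Evaluated at $\zeta+\mathrm i\tau_n$, the two quotients converge locally uniformly to $P(\zeta)$ and $2m_\infty\omega^{1/2}P(\omega\zeta)$.

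By Hurwitz's theorem, each zero of $P(\omega\,\cdot)$ is a limit of zeros of the second quotient. By \eqref{zeros}, it is then a zero of $P$. So the zero set of $P$ is stable under multiplication by $1/\omega$. This contradicts Step 1.

\subsection{Equal mitosis with $0\le\gamma<1$}

Here $0<\nu<1$ and $m_\infty=0$. We compare the behaviour of $\hat\beta$ on the two sides of the rays $\Re\zeta=0$, that is, $|\arg z|=\pi/2-\pi/(2p)$.

\emph{Step 1: the right side.} By \eqref{transforms} and Lemma \ref{lem:saddle}, $\hat\mu(z)\sim c_p\zeta^{1/2}e^{(p-1)\zeta}$ uniformly in $\Re\zeta\ge-1$. By \eqref{zeros}, there is $R_0\ge2$ such that $\hat\beta$ has no zero in $\Omega=\{\Re\zeta>-1,\ |\zeta|>R_0\}$. The bound of Lemma \ref{lem:saddle} shows that, for $C$ large enough,
\[
U(\zeta)=C+\tfrac12\log|\zeta|+(p-1)\omega\Re\zeta-\log|\hat\beta(z)|
\]
is nonnegative and harmonic on $\Omega$.

For real $\zeta$, write $\hat\beta(z)=2\int\exp(zv^{1/p}/2)\,m(v/Q)j(v)dv$, and recall that $e^vj(v)$ increases to $1$. The exponent $zv^{1/p}/2-v$ has maximum $(p-1)\omega\zeta$, attained at $v=\omega\zeta$. Keeping only $v\in[\omega\zeta,\omega\zeta+1]$ gives $U(\zeta)\le C\zeta^\nu$. On $v\ge\omega\zeta/2$ we have $m(v/Q)\le e^{-c\zeta^\nu}$, and on $v\le\omega\zeta/2$ the exponent is at least $c\zeta$ below its maximum. Hence
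\begin{equation}\label{Ureal}
U(\zeta)\asymp\zeta^\nu\qquad\text{as }\zeta\to+\infty.
\end{equation}

\emph{Step 2: the left side.} By \eqref{series}, $j$ is bounded and continuous on $\{\Re v\ge0\}\setminus\{0\}$, and holomorphic in the interior. On this set $|m(v)|\le e^{-c|v|^\nu}$. For $\pi/2<\arg z<\pi$ we may therefore rotate the contour:
\[
\hat\beta(z)=2Q\int_0^{\mathrm i\infty}\exp(zv^{1/p})\,m(v)j(Qv)\,dv.
\]
On this contour $\Re(zv^{1/p})\le0$ whenever $\pi/2-\pi/(2p)\le\arg z\le\pi$, and the identity extends to this range by analytic continuation. By conjugation, $\hat\beta$ is bounded on the sector $\Sigma'=\{|\arg z|\ge\pi/2-\pi/(2p)\}$.

For $v\le1$, integrating \eqref{ode} over $[Q^{-1/2}v,v]$ and using the monotonicity of $e^vj(v)$ gives $j(v)\ge cv\,j(Q^{1/2}v)$. By iteration, $j(v)\ge\exp(-C\log^2(2/v))$. Thus $\hat\beta(-x)\ge\exp(-C\log^2x)$ for $x\ge2$.

Map $\Sigma'$ onto the right half-plane by a power of $-z$. Let $V\ge0$ be the function $\log(\sup_{\Sigma'}|\hat\beta|/|\hat\beta|)$ in the new variable. It is superharmonic, so the Poisson inequality gives, for $x\ge2$,
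\[
\frac1{2\pi x}\int_0^xV(\mathrm it)\,dt\le V(x)\le C\log^2x.
\]
Hence $\int^\infty V(\mathrm it)t^{-1-\eps}dt<\infty$ for every $\eps>0$. This property is preserved when $t$ is replaced by a power of $t$. At corresponding boundary points, $U$ and $V$ differ by $O(\log t)$. Therefore $\int^\infty U(\mathrm it)t^{-1-\nu}dt<\infty$.

\emph{Step 3: conclusion.} By Harnack's inequality and symmetry, $\int_{\mathbb R}U(2R_0+\mathrm it)(1+|t|)^{-1-\nu}dt<\infty$. On $\Re\zeta>2R_0$, the nonnegative harmonic function $U$ is the Poisson integral of its boundary values plus a multiple of $\Re\zeta-2R_0$. This multiple is zero by \eqref{Ureal}, as $\nu<1$. Since $\int_1^\infty x^{-\nu}(x^2+t^2)^{-1}dx\le C(1+|t|)^{-1-\nu}$, we obtain $\int_1^\infty U(2R_0+x)x^{-1-\nu}dx<\infty$. This contradicts \eqref{Ureal}.

\subsection{Exponential growth}

To finish the proof of Theorem \ref{thm:stat}, we show that $\gamma=1$ and $\kappa=\tilde\kappa=\delta_{1/2}$ force $\tilde\gamma=1$. In this case $h_k=(-1/2)^ka_k$, and $N(x)$ is proportional to $x^{-2}j(x^p)$. Termwise integration and Euler's identity give
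\[
N^*(s)=C\,\Gamma\Big(\frac{s-1}p\Big)\prod_{k\ge0}\big(1-2^{1-s-kp}\big)
\]
for $\Re s>1$, and by continuation for $\Re s\ge0$. Let $s_1=1+2\pi\mathrm i/\log2$, the exponent behind the oscillations described by \citet{BDG}. Both $N^*$ and $\varphi$ vanish at $s_1$. Equation \eqref{mellin} for the adder then gives $N^*(s_1+\tilde\gamma-1)=0$, so $\tilde\gamma=1-kp$ for an integer $k\ge0$. As $\tilde\gamma\ge0$ and $p>1$, we get $\tilde\gamma=1$. \qed

\medskip
The condition $\eta>\gamma$ cannot be dropped. When $\eta=\gamma$ the rule is constant, so the sizer is an adder. Below this value, different rules can have exactly the same stationary density.

\begin{proposition}
Let $g(x)=x$ and let $\kappa$ be uniform. The sizer with $B(x)=\eta x^\eta$, $\eta>0$, has the stationary density $N(x)=Ce^{-x^\eta}$. This is a stationary density of an adder with the same $g$ and $\kappa$ if and only if $\eta\le1$.
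\end{proposition}
\begin{proof}
Equation \eqref{eq} holds with $\lambda=1$ and $b=2N$. So $\beta=2xN$ and $e^{\lambda T}J=x\beta/2$. Theorem \ref{thm:stat} covers $\eta>1$. For $\eta\le1$, the density proportional to $xe^{-x^\eta}$ is a generalized gamma convolution \citep{Bond}. This means that its Laplace transform is $\exp(-\int\log(1+z/t)\,\pi(dt))$ for a positive measure $\pi$ on $(0,\infty)$. Differentiating in $z$ gives $x\beta/2=\beta\star\Psi$, where $\Psi(a)=\frac12\int e^{-at}\pi(dt)$ decreases to $0$. Letting $x\to0$ shows that $\Psi(0+)=1$. So the adder with $B=-\Psi'/\Psi$ satisfies the first equation of \eqref{eq}. The second follows by differentiation.
\end{proof}

\section{Injectivity for size-selected subcultures}\label{sec:id}

We call a model \emph{regular} if $g$ and $\rho$ are continuous and, for $0<y<x$,
\[
0<g(x)\le C(1+x),\qquad 0<\rho(y,x)\le C(1+x)^C.
\]
The kernel is arbitrary. For $0\le\gamma\le1$, this includes the adders with $B=Ra^\eta$, $\eta\ge0$, and the sizers with $B=Rx^\eta$, $\eta\ge\gamma$.

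For large $k$, the generator of \eqref{pde} maps the test function $1+x^k$ to a function bounded above by $C_k(1+x^k)$. The usual construction by generations and Gronwall's lemma therefore apply. For each signed initial measure $\sigma$ with all absolute moments finite, they give a unique solution $\mathcal S_t\sigma$ whose moments are locally bounded in time.

A \emph{weight} is a positive $C^1$ function $w$ on $(0,\infty)$ with $w+|w'|\le C(1+x)^C$. The \emph{subculture} of weight $w$ is $\mathcal S_t(w\mathbf N)$, where $w$ is evaluated at the current size. Let $n(t,x)$ be its size marginal. We observe only the probability densities $n(t,\cdot)/\int n(t,x)dx$.

\begin{theorem}\label{thm:id}
Consider two regular models with a common stationary density $N$.
\begin{enumerate}
\item[(i)] Suppose that they have the same $g$ and $\kappa$. If, for one strictly monotone weight, their subcultures have the same size distributions at all times, then they have the same rule $\rho$.
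\item[(ii)] If their subcultures have the same size distributions at all times for $w(x)=x$ and for $w(x)=x^2$, then they have the same $g$, $\kappa$ and $\rho$.
\end{enumerate}
Statement (ii) is false with the weight $w(x)=x$ alone, even among sizers.
\end{theorem}

The idea is that a monotone selection changes the flux of newborn cells abruptly, because a mother is larger than her daughters. The time derivative of the subculture therefore contains a cohort of newborn cells of every size, whose survival can be read from later size distributions.

\subsection{The newborn cohort}

The profile $w\mathbf N$ requires the birth flux $wb$, whereas its divisions produce $\K(wH)$. The excess is
\[
\Delta(y)=\K(wH)(y)-w(y)b(y)=2\int\big(w(y/\theta)-w(y)\big)H(y/\theta)\,\theta^{-1}\kappa(d\theta).
\]
Moreover $\partial_x(gw\mathbf N)+(\lambda+g\rho)w\mathbf N=gw'\mathbf N$. Duhamel's formula thus gives
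\begin{equation}\label{duhamel}
e^{-\lambda t}\mathcal S_t(w\mathbf N)=w\mathbf N+\int_0^te^{-\lambda u}\mathcal S_u\sigma\,du,\qquad
\sigma=-gw'\mathbf N+\Delta(y)\,dy\,\delta_y(dx).
\end{equation}
Let $e^{\lambda t}b_t$ be the birth flux of the subculture. By \eqref{duhamel}, $b_t$ is absolutely continuous in $t$, with $b_0=\K(wH)$ and $\partial_tb_t=e^{-\lambda t}\K H^\sigma_t$. Here $H_t^\sigma$ is the division flux of $\mathcal S_t\sigma$.

\begin{lemma}\label{lem:cohort}
Let $w$ be strictly monotone and let $E\subset(0,\infty)$ be compact. On $E$, the function $b$ is bounded, $|\Delta|$ is bounded away from $0$, and $\operatorname{ess\,sup}_{y\in E}\int_0^\tau|\partial_tb_t(y)|\,dt\to0$ as $\tau\to0$.
\end{lemma}
\begin{proof}
We use the inequality $y|\K u(y)|\le2\sup_{x\ge y}x|u(x)|$. By \eqref{balance}, $J$ decays faster than any power. Since $H\le C(1+x)^CJ$, the function $b$ is bounded on $E$.

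Let $y_0$ be the bottom of the support of $b$. By \eqref{eq}, $H>0$ on $(y_0,\infty)$. If $y_0$ were positive, $b=\K H$ would charge $(0,y_0)$. So $y_0=0$, and $H$ and $N$ are positive everywhere. By Fatou's lemma $H$ is lower semicontinuous. The integrand defining $\Delta$ has a constant sign, so $|\Delta|$ is also positive and lower semicontinuous. This gives the lower bound.

Finally consider the population $\mathcal S_t|\sigma|$. Let $\pi$ be the sum of its initial size measure and of the measure of the birth sizes produced during $[0,1]$. The measure $\pi$ has no atom and has all moments. A cell that crosses size $x$ before time $\tau\le1$ started, or was born, in $[x_\tau,x]$, where $T(x_\tau)=T(x)-\tau$. Hence
\[
x\int_0^\tau|H^\sigma_t(x)|\,dt\le C(1+x)^{C}\pi([x_\tau,x]).
\]
For $x\ge\min E$ and $\tau$ small we have $x_\tau\ge x/2$, because $g$ is at most linear. The right side is then uniformly small for large $x$, by the moments of $\pi$. It tends to $0$ uniformly for bounded $x$, because $\pi$ has no atom. The inequality on $\K$ concludes the proof.
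\end{proof}

\subsection{Recovering the rule}

\begin{proof}[Proof of Theorem \ref{thm:id}(i)]
Division conserves size, so $\frac d{dt}\log\int xn=\int gn/\int xn$. The right side is observed, and $n(0,\cdot)=wN$. Hence the two models have the same $n$. Since $\partial_tn+\partial_x(gn)=(\K-I)H(t,\cdot)$, Lemma \ref{lem:flux} shows that they have the same $\lambda$, $b$ and $b_t$.

Let $0<\xi<x$ and $t=T(x)-T(\xi)$. A cell of size $x$ at time $t$ either had size $\xi$ at time $0$, or was born with a size $y\in(\xi,x)$ at time $T(y)-T(\xi)$. Integration along characteristics gives
\[
e^{\lambda T(\xi)}g(x)n(t,x)=w(\xi)\int_0^\xi b(y)e^{\lambda T(y)}S(y,x)dy+\int_\xi^xb_{T(y)-T(\xi)}(y)e^{\lambda T(y)}S(y,x)dy.
\]
We remove the unobserved initial state by subtracting a multiple of \eqref{eq}:
\begin{equation}\label{volterra}
e^{\lambda T(\xi)}g(x)n(t,x)-w(\xi)e^{\lambda T(x)}J(x)=\int_\xi^xk(\xi,y)\,e^{\lambda T(y)}S(y,x)\,dy,
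\end{equation}
where $k(\xi,y)=b_{T(y)-T(\xi)}(y)-w(\xi)b(y)$. The left side and the kernel $k$ are common to the two models, and $k(y,y)=\Delta(y)$.

Fix $x$ outside a null set, and let $e(y)=e^{\lambda T(y)}(S-\tilde S)(y,x)$ for $y<x$. Then $\int_\xi^xk(\xi,y)e(y)dy=0$. Write $k(\xi,y)=\Delta(y)-\int_\xi^y\partial_1k(u,y)du$, where $\partial_1k$ is locally integrable. Fubini's theorem and differentiation in $\xi$ give
\[
\Delta(\xi)e(\xi)=\int_\xi^x\partial_1k(\xi,y)e(y)\,dy\qquad\text{for almost every }\xi<x.
\]
Suppose that $e\ne0$. Let $x_0>0$ be the top of its support, $E=[x_0-\eps,x_0]$ and $\tau=T(x_0)-T(x_0-\eps)$. Integrating over $\xi\in E$ gives
\[
\inf_E|\Delta|\int_E|e|\le\operatorname*{ess\,sup}_{y\in E}\Big(\int_0^\tau|\partial_tb_t(y)|dt+b(y)\int_E|w'|\Big)\int_E|e|.
\]
For small $\eps$ this contradicts Lemma \ref{lem:cohort}. So $S=\tilde S$ almost everywhere, and $\rho=\tilde\rho$ by continuity.
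\end{proof}

\subsection{Recovering the kernel and the growth rate}

\begin{proof}[Proof of Theorem \ref{thm:id}(ii)]
For $q=0,1,2$, let $n_q$ be the size marginal of the subculture of weight $x^q$. Thus $n_0=e^{\lambda t}N$. The initial division flux of $n_q$ is $x^qH$, whatever the rule. With $\psi(s)=\varphi(s)/s$, we have for $s\ge3$
\[
A_q(s):=\frac1{s-q}\,\frac d{dt}\Big|_{t=0}\int x^{s-q}n_q(t,x)dx=J^*(s-1)-\psi(s-q)H^*(s).
\]
Setting $\chi(s)=\psi(s-1)-\psi(s)$, we obtain two equations from which $g$ has disappeared:
\begin{equation}\label{A}
A_0(s)-A_1(s)=\chi(s)H^*(s),\qquad A_1(s)-A_2(s)=\chi(s-1)H^*(s).
\end{equation}
A direct computation gives
\begin{equation}\label{chi}
s(s-1)\chi(s)=1-2\int\big(\theta^s+s\theta^{s-1}(1-\theta)\big)\kappa(d\theta).
\end{equation}
This tends to $1$ as $s\to\infty$. For an integer $s\ge3$, by symmetry of $\kappa$, it is the probability that a binomial variable with parameters $(s,\theta)$, $\theta\sim\kappa$, lies in $\{2,\dots,s-2\}$. So, for every kernel,
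\[
\chi(3)=0,\qquad\chi(4)=\chi(5)=\tfrac12\int\theta^2(1-\theta)^2\kappa(d\theta),\qquad\chi(s)>0\ \text{ for integers }s\ge4.
\]

We first recover the unobserved normalizations. By assumption $\tilde n_q=Z_q(t)n_q$ with $Z_q(0)=1$. Hence $\tilde A_q(s)=A_q(s)+z_qN^*(s)/(s-q)$, where $z_q=Z_q'(0)$. By \eqref{A}, both models satisfy
\[
A_0(3)=A_1(3),\qquad A_1(4)=A_2(4),\qquad A_0(5)-2A_1(5)+A_2(5)=0.
\]
Therefore $z_1=2z_0/3$, $z_2=2z_1/3$ and $0=z_0/5-z_1/2+z_2/3=2z_0/135$. All $z_q$ vanish, and $\tilde A_q=A_q$.

By \eqref{A}, for integers $s\ge5$,
\[
\frac{\tilde\chi(s)}{\chi(s)}=\frac{H^*(s)}{\tilde H^*(s)}=\frac{\tilde\chi(s-1)}{\chi(s-1)}.
\]
This ratio is thus constant, and it tends to $1$ by \eqref{chi}. So $\tilde\chi(s)=\chi(s)$ for integers $s\ge4$. Summing, and using $\psi(\infty)=0$, gives $\tilde\psi(s)=\psi(s)$ for integers $s\ge3$. The measures $\theta^3\kappa$ and $\theta^3\tilde\kappa$ have the same moments, so $\tilde\kappa=\kappa$.

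For all large real $s$ we have $\chi(s)\ne0$. Equation \eqref{A} then gives $\tilde H^*(s)=H^*(s)$, and $A_0$ gives $\tilde J^*(s-1)=J^*(s-1)$. Injectivity of the Mellin transform yields $\tilde gN=gN$, so $\tilde g=g$. Part (i) now gives $\tilde\rho=\rho$.
\end{proof}

\subsection{One subculture is not enough}

We prove the last assertion of Theorem \ref{thm:id}. Let $N=e^{-x}$ and $\kappa(d\theta)=(1+\eps h(\theta))d\theta$, where $h\in C_c^\infty(0,1)$ is nonzero, symmetric and has integral $0$. For each small $\eps\ge0$ we construct a regular sizer with this kernel.

The right side of \eqref{chi} equals $(s-3)/(s+1)+\eps h_1^*(s)$, where $h_1\in C_c^\infty(0,1)$ and $h_1^*(3)=h_1^*(0)=0$. Mellin transforms of functions in $C_c^\infty(0,1)$ are stable under multiplication by $s$, and under division by $s-3$ when they vanish at $3$. So there is $h_2\in C_c^\infty(0,1)$, with $h_2^*(0)=0$, such that
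\[
s(s-1)\chi(s)=\frac{s-3}{s+1}\big(1+\eps h_2^*(s)\big).
\]
Let $\mathcal Lu(x)=\int u(x/\theta)\theta^{-1}h_2(\theta)d\theta$, and define
\[
H=\sum_{k\ge0}(-\eps\mathcal L)^k(xe^{-x}),\qquad J(x)=\int_0^x(\K H-H-N).
\]
Choose $\theta_0<1$ above the supports of $h$ and $h_2$. If $|u|\le xe^{-x}$, then $|\mathcal Lu|\le Cxe^{-x/\theta_0}$. For small $\eps$ the series therefore converges, and
\[
H(x)=xe^{-x}+O(\eps)\,xe^{-x/\theta_0},\qquad H^*(s)=\Gamma(s+2)/(1+\eps h_2^*(s)).
\]
In particular $\int H=1$, so $J(\infty)=0$. The function $J-xe^{-x}$ vanishes at $0$ and at infinity, and its derivative is $O(\eps)e^{-x}$. Thus $J=xe^{-x}(1+O(\eps))$. The sizer with $g=J/N$ and $\rho=H/J$ is regular, and $N$ is a stationary density for it with $\lambda=1$.

For this model $A_0(s)=\Gamma(s)$, and \eqref{A} gives $(s-1)A_1(s)=2\Gamma(s)=2N^*(s-1)$. So the operator of the sizer equation, which is closed in the size variable, maps $xN$ to $2N$ and $N$ to $N$. The subculture of weight $x$ is therefore
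\[
n(t,x)=\big(x+2(e^t-1)\big)e^{-x},
\]
whatever $\eps$. \qed

\section{Testing procedures}\label{sec:tests}

\subsection{Testing the adder from a stationary sample}

Fix $\gamma\in[0,2]$, $\kappa\in\mathcal C$ and $M>0$. Let $\mathcal A$ be the set of distribution functions of the stationary densities, with third moment at most $M$, of all adders with growth exponent $\gamma$ and kernel $\kappa$. The division rate is unrestricted. We observe $n$ i.i.d.\ sizes with distribution function $F$ and empirical distribution function $F_n$. To test $H_0:F\in\mathcal A$ at level $\alpha$, set
\[
\phi=\mathbf 1\Big\{\inf_{G\in\mathcal A}\|F_n-G\|_\infty>\sqrt{\log(2/\alpha)/(2n)}\Big\}.
\]

\begin{theorem}\label{thm:test}
The test $\phi$ has level at most $\alpha$ for every $n$. Suppose that $F$ is the stationary distribution function of a sizer with $g=rx^\gamma$, $B=Rx^\eta$, $\eta>\gamma$, and kernel $\kappa$. Then $\eps_F=\inf_{G\in\mathcal A}\|F-G\|_\infty$ is positive, and
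\[
\mathbb P_F(\phi=0)\le2e^{-n\eps_F^2/2}\qquad\text{for }n\ge2\log(2/\alpha)/\eps_F^2.
\]
\end{theorem}
\begin{proof}
Both error bounds follow from the inequality $\mathbb P(\|F_n-F\|_\infty\ge u)\le2e^{-2nu^2}$ of \citet{Massart}, once we know that $\eps_F>0$.

Take $r=1$, and suppose that densities $N_i$ from the null class converge weakly to $N$. The moment bound gives $\lambda_i=N_i^*(\gamma)/N_i^*(1)\to\lambda$. By \eqref{mellin} at $s=2$, the second moments of the fluxes $H_i$ are bounded. Any weak limit of $(H_i)$ on $[0,\infty)$ solves \eqref{balance} on $(0,\infty)$, so it equals $H$ there by Lemma \ref{lem:flux}. Its mass is $\lambda=\int H$, so it has no atom at $0$. Also $e^{\lambda_iT}\to e^{\lambda T}$ locally uniformly on $[0,\infty)$. Hence $\mu_i\to\mu$ and $\beta_i\to\beta$ vaguely on $[0,\infty)$.

Along a subsequence, $f_i$ converges vaguely to a nonnegative measure $f$. Convolution is vaguely continuous on $[0,\infty)$, so $\mu=\beta\star f$. The measure $f$ is not carried by $\{0\}$, since otherwise $H$ would be a multiple of $\K H$ and $\varphi$ would be constant. When the two models share $g$ and $\kappa$, the proof of Theorem \ref{thm:stat} uses no other property of $f$. We reach the same contradiction.
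\end{proof}

\subsection{Rejecting the sizer with a second sample}

A stationary sample cannot separate an adder from a sizer with rate $H/N$. The mean size of a subculture, at one small enough time, does.

\begin{proposition}
Consider an adder whose rate $B$ is continuous and strictly increasing on $[0,\infty)$, and a sizer. Suppose that both are regular and that they share $g$, $\kappa$ and $N$. For a strictly increasing weight $w$, the mean sizes of their subcultures satisfy, as $t\to0$,
\[
\bar x_{\rm adder}(t)-\bar x_{\rm sizer}(t)\sim\frac{\int xwN}{2(\int wN)^2}\,D\,t^2,\qquad
D=\int g\,\Delta\,\Big(\frac HJ-B(0)\Big)>0.
\]
\end{proposition}
\begin{proof}
The rule of the sizer is $H/J$. By \eqref{eq} this is an average of values $B(a)$ with $a>0$, so $D>0$. By \eqref{duhamel}, in either model,
\[
\frac d{dt}\int n(t,x)dx=e^{\lambda t}\Big(\int wH-t\int gw'H+t\int g(x)\Delta(x)\rho(x,x)dx+o(t)\Big).
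\]
So the adder has $Dt^2/2+o(t^2)$ fewer cells than the sizer. The size marginal of $\sigma$ is the same in both models, so their integrals $\int gn$ differ by $o(t)$. Their total sizes $\int xn$ therefore differ by $o(t^2)$. Dividing the total size by the number of cells gives the result.
\end{proof}

Take $n$ i.i.d.\ sizes at a small time $t$, and compare their mean with the midpoint of the two predicted means. By Chebyshev's inequality, this separates the two given models with error probabilities $O(1/(nt^4))$.

\section{Conclusion}

Size distributions carry information on the division rule. At equilibrium, the power-law sizers of Theorem \ref{thm:stat} lie outside the nonparametric family of adders. After selection by size, the growth rate, the kernel and the rule of any regular model are identifiable.

Some limits should be kept in mind. We have no explicit lower bound for $\eps_F$. We expect it to be very small under equal mitosis with tight size control, in agreement with the simulations of \citet{Vikas}. Theorem \ref{thm:stat} does not cover kernels outside $\mathcal C$. For $\gamma\ne1$ it compares models with the same growth exponent, so it applies to the sizer fitted by \citet{Hoang25} but does not compare it with their fitted adder. Theorem \ref{thm:id} is a statement of identifiability. Equation \eqref{volterra} suggests an estimator of the rule, whose rate of convergence remains to be determined.

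\appendix
\section{Proof of Lemma \ref{lem:saddle}}\label{app}

The bound is clear for bounded $\zeta$. By conjugation we may assume that $\Im\zeta\ge0$ and that $|\zeta|$ is large. Let
\[
W(u)=u^p-pu+p-1=p(p-1)(u-1)^2\int_0^1(1-t)(1-t+tu)^{p-2}dt.
\]
Fix a small $\tau>0$, and let $u_1=(1+\mathrm i\tan\tau)/2$. Let $\Gamma$ consist of the segment $[0,u_1]$, followed by the half-line from $u_1$ through $1$, whose direction is $e^{-\mathrm i\tau}$. On $\Gamma$ we have $|\arg u|\le\tau$. Since $0\le\arg\zeta\le\pi/2+o(1)$, the path $v=\zeta u^p$ stays in $\Sigma$. It goes to infinity in the direction $\arg\zeta-p\tau\in(-\pi/2,\pi/2)$. Cauchy's theorem gives
\begin{equation}\label{contour}
I[h](z)=p\,\zeta\,e^{(p-1)\zeta}\int_\Gamma e^{-\zeta W(u)}h(\zeta u^p)u^{p-1}du.
\end{equation}

On the part of $\Gamma$ beyond $1$, the integral formula shows that $\arg W$ lies between $-2\tau$ and $-p\tau$. So $\Re W$ and $-\Im W$ are both at least $c|W|$. Moreover $|W|\ge c\min(|u-1|,|u-1|^2)$ there.

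Now consider the part between $0$ and $1$. The function $W(u)/(u-1)^2$ is continuous, and it is positive on $[0,1]$. So $\Re W\ge c|u-1|^2$ on this part if $\tau$ is small. Integrating $W'(u)=p(u^{p-1}-1)$ vertically from $\Re u$ to $u$ gives
\[
-\Im W(u)\ge p\,(1-|u|^{p-1})\Im u\ge c|u|\,|u-1|^2.
\]

Consequently, for $\Re\zeta\ge-L$ and $|\zeta|$ large, we have on all of $\Gamma$
\[
\Re\big(\zeta W(u)\big)\ge c|\zeta|\min\big(|u|,|u-1|,|u-1|^2\big)-C.
\]
The integral in \eqref{contour} is therefore $O(\|h\|_\infty|\zeta|^{-1/2})$, which is the first claim. The part where $|u-1|\ge|\zeta|^{-2/5}$ contributes $O(1/|\zeta|)$. On the remaining part, uniformly,
\[
\zeta W(u)=\tfrac12p(p-1)\zeta(u-1)^2+o(1),\qquad h(\zeta u^p)u^{p-1}=h(\infty)+o(1).
\]
The Gaussian integral along the direction $e^{-\mathrm i\tau}$ equals $(2\pi/(p(p-1)\zeta))^{1/2}$. This gives the second claim. \qed

\end{document}
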